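# Characterizing the Likelihood Cost of Intervention Sparsity for Additive Invertible Latent Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An invertible latent domain causal model (ILD) explains data from $N$ domains by one shared observation function and a latent causal model in which $k$ mechanisms vary. The sparsity $k$ must be chosen, and the suggested guide is the likelihood lost when $k$ is too small. We ask how large this loss can be when the noise is additive and Gaussian and the observation function is unrestricted. For two domains, the worst-case loss is $e^{-\Theta(\sqrt k)}$. For three or more, it has order $\min\{\log N,\log^2N/k\}$, whatever the dimension. As $N\to\infty$ we find its exact asymptotic value, uniformly in $k$; for $k\gg\log N$ this value is $\log^2N/(4k)$. Thus the number of additive interventions needed to explain $N$ arbitrary domains has order $\log^2N$. The threshold survives when interventions may also change the noise to any log-concave law. We also give a sharp lower bound on $k$ that depends only on the Bayes domain classifier. The proofs read a canonical ILD as a code for $k$ uses of a Gaussian channel with feedback.

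## 1 Introduction

Data from several domains are often modeled as outputs of one causal system in which a few mechanisms have changed [Schölkopf et al., 2021]. Kulinski et al. [2023] formalized this for latent variables with the ILD model. They showed that the $k$ intervened variables can be placed last in the causal order, and they estimate domain counterfactuals by maximum likelihood over models of this canonical form.

Their method takes $k$ as an input. In their simulations, whose ground truth has additive Gaussian noise, too small a value lowers the likelihood. They suggest using this drop to select $k$ (their Appendix D.2). Those simulations use a small parametric family of observation functions, however, while the theory allows every invertible function. The drop could therefore reflect the family as much as the sparsity. This raises the following question.

> *If the observation function is unrestricted, how much likelihood can be lost by allowing only $k$ additive-noise interventions?*

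Shifting one new variable in each domain suggests that $N-1$ interventions could be needed to make the loss small. Counting the bits in a domain label suggests $\log N$. We show that the answer is $\log^2N$. Our contributions are the following.

1. We determine the order of the worst-case loss for all $N\ge3$ and all $k$, and its exact asymptotics as $N\to\infty$ (Theorem 1).
2. We show that two domains behave differently, with a loss of $e^{-\Theta(\sqrt k)}$ (Theorem 3).
3. We extend the $\log^2N$ threshold to interventions on the noise (Theorem 4) and give a sharp observable lower bound on $k$ (Theorem 5).

**Notation** Logarithms are natural, $L=\log N$, and $[n]=\{1,\dots,n\}$. The domain label $D$ is uniform on $[N]$, and $X\in\mathbb R^m$ is the observation. A bar denotes an average over domains. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information. The positive constants $c,C$ are absolute unless subscripted and may change between lines.

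## 2 Background

**Invertible Latent Domain Causal Models** An ILD $(g,f)$ generates domain $d$ by $\boldsymbol z=f_d(\boldsymbol\epsilon)$ and $\boldsymbol x=g(\boldsymbol z)$, where $\boldsymbol\epsilon\sim\mathcal N(0,I_m)$. Each $f_d$ is invertible and autoregressive, and $g$ is invertible and shared. The intervention set $\mathcal I(f)$ contains the variables whose mechanisms depend on $d$. Two models are *distributionally equivalent* if they generate the same domain distributions. They are *counterfactually equivalent* if they have the same maps $g\circ f_{d'}\circ f_d^{-1}\circ g^{-1}$.

**Assumption 1** (Sparse Mechanism Shift). *At most $k$ variables are intervened, where $1\le k<m$.*

**Assumption 2** (Additive Gaussian Noise). *The mechanisms have the form $z_j=\mu_{d,j}(\boldsymbol z_{<j})+\sigma_j\epsilon_j$, with constants $\sigma_j>0$.*

These assumptions concern the fitted model. The data need not satisfy either one.

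## 3 Related Work

**Latent Causal Representation Learning** Most theory assumes a correctly specified model and asks what is identifiable. Squires et al. [2023] treat linear observation functions, and Buchholz et al. [2023] treat linear Gaussian latent models with nonlinear observation functions. Both use single-node interventions. Ahuja et al. [2024] select the number of invariant latent variables by feasibility of the fit, with exact guarantees for polynomial observation functions. Zhou et al. [2024] bound the ILD counterfactual error when the fitted sparsity is at least the true one. To our knowledge, the cost of underspecifying the sparsity has not been bounded for unrestricted $g$.

**Flows and Diffusions** Draxler et al. [2024] show that volume-preserving flows are not universal in KL divergence. An ILD avoids that obstruction for any single domain, because $g$ is free. Reeves and Pfister [2025] express the error of a sampler with Gaussian steps through estimation errors and mutual information; equation (10) below is an identity of this kind. Aghapour et al. [2026] bound diffusion discretization error by squared entropy over the number of steps, up to endpoint factors. A diffusion step updates every coordinate under a prescribed noising process. Here a step is one scalar variable, and we obtain a matching converse over all encodings.

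**Information Theory** Our constructions use random coding [Gallager, 1965], the Jensen argument of Yassaee et al. [2013], and the decomposition of an experiment into experiments with few outcomes, as in Birnbaum [1961]. The lower bound is analogous to the finite-size corrections to Landauer's principle of Reeb and Wolf [2014].

## 4 Additive Invertible Latent Domain Causal Model

### 4.1 Canonical Form

**Definition 1** (Additive ILD). *The class $\mathcal A_k$ consists of the ILDs satisfying Assumptions 1 and 2, with Borel mechanisms and with $g$ a Borel bijection of $\mathbb R^m$. A model is* smooth *if its mechanisms are $C^\infty$ and $g$ is a $C^\infty$ diffeomorphism.*

The canonical form of Kulinski et al. [2023] can be reached without losing additivity.

**Lemma 1** (Additive Canonical Form). *Every model in $\mathcal A_k$ is distributionally and counterfactually equivalent to one with latent vector $(U,Y)$, where*

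$$U\sim\mathcal N(0,I_{m-k}),\qquad Y_j=\mu_{d,j}(U,Y_{<j})+\epsilon_j\quad(j\in[k]).\tag{1}$$

See Appendix A.1 for the proof. Equation (1) describes a code that sends the message $d$ through $k$ uses of a Gaussian channel. Dependence on $Y_{<j}$ is feedback, and $U$ is randomness shared by sender and receiver.

### 4.2 Likelihood Gap

**Definition 2** (Likelihood Gap). *A* dataset *$P=(P_1,\dots,P_N)$ is a tuple of distributions on $\mathbb R^m$ with smooth positive densities. The* gap *of a model with domain distributions $Q_d$ is $\frac1N\sum_d\mathrm{KL}(P_d\|Q_d)$. The worst-case gap is*

$$R(N,k)=\sup_P\ \inf_{\mathcal A_k}\ \frac1N\sum_{d=1}^N\mathrm{KL}(P_d\|Q_d).$$

The gap is the expected log-likelihood lost relative to the true densities. We omit $m$ from the notation because our bounds hold for every $m>k$.

Two reductions make this quantity tractable. The first shows that an invertible observation function can imitate a noisy encoder.

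**Lemma 2** (Stochastic Encoders). *Let $q_d$ be the latent densities of a model (1) with bounded mechanisms. Draw $Z\in\mathbb R^m$ from $X$ by a Markov kernel that does not depend on $D$. Suppose $Z$ has a density, a finite second moment and finite entropy. Then, for every $\delta>0$, some smooth model in $\mathcal A_k$ has gap at most*

$$I(D;X)-h(Z)-\mathbb E\log q_D(Z)+\delta.\tag{2}$$

The second uses a non-intervened variable to reduce the observation to $N$ possible values.

**Definition 3** (Scheme). *Let $w^1,\dots,w^N$ be distributions on $[N]$ with a common support, and let $J\sim w^D$. A* scheme *has two parts:*

1. *[Encoder] A Markov kernel from $J$ to $Y\in\mathbb R^k$, such that $Y$ has a density, a finite second moment and finite entropy.*
2. *[Latent Model] Densities $q_d$ on $\mathbb R^k$ generated by bounded mechanisms satisfying Assumption 2.*

*Its* cost *is $I(D;J)-h(Y)-\mathbb E\log q_D(Y)$.*

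**Lemma 3** (Reduction to $N$ Outcomes). *If every tuple $(w^d)$ has a scheme of cost at most $r$, then $R(N,k)\le r$, even when only smooth models are allowed.*

The proofs are in Appendices A.2 and A.3.

## 5 Analysis of the Likelihood Gap

We proceed in three steps. **1)** We determine the worst-case gap. **2)** We allow interventions on the noise. **3)** We derive a lower bound on the sparsity of a given dataset.

### 5.1 Three or More Domains

For $t>0$ and $\alpha\in[0,1]$, let $\psi_\alpha(t)=\log(1-\alpha+\alpha e^t)-\alpha t$. Maximizing over $\alpha$ gives

$$\psi(t)=\max_\alpha\psi_\alpha(t)=\frac{t}{e^t-1}-1-\log\frac{t}{e^t-1}.$$

This function satisfies $\psi(t)\sim t^2/8$ as $t\to0$ and $\psi(t)\sim t$ as $t\to\infty$.

**Theorem 1** (Characterization of the Worst-Case Gap). *For all $N\ge3$ and $1\le k<m$,*

$$c\min\Big\{\log N,\frac{\log^2N}{k}\Big\}\le R(N,k)\le C\min\Big\{\log N,\frac{\log^2N}{k}\Big\}.$$

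*As $N\to\infty$, uniformly in $k$ and $m$,*

$$R(N,k)=(1+o(1))\,\frac k2\,\psi\!\Big(\frac{2\log N}{k}\Big).$$

*The upper bounds hold with smooth models.*

See Appendices B.1–B.3 for the proof. The lower bound comes from the fact that all domains in (1) have the same latent entropy. A domain that pools many distinguishable domains has an entropy excess of about $\log N$. Absorbing this excess in $k\gg\log N$ Gaussian variables costs a multiple of $\log^2N/k$. For the upper bound, we send $J$ through a random channel code and let each mechanism predict the next output under its own domain.

The matching bounds show that additive sparsity remains visible in the distributions even with few domains.

**Corollary 2** (Sparsity Hierarchy). *There is an integer $C$ such that, whenever $m>Ck$, some smooth three-domain model in $\mathcal A_{Ck}$ is not distributionally equivalent to any model in $\mathcal A_k$.*

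Otherwise the upper bound for sparsity $Ck$ would also bound $R(3,k)$. For large $C$ this contradicts the lower bound.

### 5.2 Faster Rate for Two Domains

Among two distinct domains, neither is a mixture of the others, and the rate changes.

**Theorem 3** (Two Domains). *For all $1\le k<m$,*

$$e^{-C\sqrt k}\le R(2,k)\le Ce^{-c\sqrt k}.$$

*The upper bound holds with smooth models.*

The proof in Appendix B.4 steers the posterior probability of a domain toward two target values. The rate balances the speed of approach against the risk of overshooting.

### 5.3 Interventions on the Noise

The models fitted by Kulinski et al. [2023] also let an intervention rescale the noise. Define $R^{\rm var}$ like $R$, but allow constants $\sigma_{d,j}$ that depend on $d$ at the intervened variables. Define $R^{\rm lc}$ by allowing their additive noises to have arbitrary domain-specific log-concave densities.

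**Theorem 4** (Robustness of the Threshold). *We have $R^{\rm lc}\le R^{\rm var}\le R$ and*

$$R^{\rm var}(N,k)\ge\frac k2\,\psi\!\Big(\frac{2\log N}k\Big)-\log2,\qquad R^{\rm lc}(N,k)\ge k\,\psi\!\Big(\frac{\log N}k\Big)-\log2.$$

*Hence, as $N\to\infty$, all three gaps tend to infinity if $k/\log^2N\to0$, and to zero if $k/\log^2N\to\infty$.*

See Appendix B.1 for the proof. The hard dataset consists of well-separated Gaussian domains in which a fraction of the labels has been reassigned at random.

### 5.4 An Observable Bound on Sparsity

Let $\pi(d\mid x)$ be the posterior probability of domain $d$, and define

$$\mathcal V(P)=\mathbb E\,\mathrm{Var}\big(\log\pi(D\mid X)\,\big|\,X\big).$$

The statistic $2\mathcal V$ is an average of the variance-based effective number of parameters of Gelman et al. [2013]. Here it bounds the number of interventions.

**Theorem 5** (Sparsity Certificate). *If a model in $\mathcal A_k$ generates $P$, then $k\ge2\mathcal V(P)$. For every $k$, there are smooth models in $\mathcal A_k$ with finitely many domains for which $2\mathcal V(P)$ is arbitrarily close to $k$.*

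See Appendix B.5 for the proof. Once $2\mathcal V(P)>k-1$, the domain classifier alone rules out every additive explanation with fewer than $k$ interventions.

**Discussion of Results** The upper bounds do not involve the true sparsity. Even if every true mechanism changes, an additive ILD with $k\gg\log^2N$ fits almost perfectly. A large likelihood drop in this range must come from further restrictions on the model, from estimation, or from optimization. Conversely, the datasets in our lower bounds differ only in the law of one independent coordinate, so a general ILD fits them with one intervention. Imitating that one intervention takes order $\log^2N$ additive ones.

## 6 Conclusion

We determined how much likelihood intervention sparsity can cost in additive ILDs. With an unrestricted observation function, the worst-case cost is governed by the number of domains and becomes negligible beyond order $\log^2N$ interventions. A gap of fixed size at a large sparsity $k$ therefore requires $e^{\Omega(\sqrt k)}$ domains, and that many can suffice.

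# Appendix

## A Auxiliary results and proofs of Section 4

We use two published facts, both for $m\ge2$.

**Fact 1** [Greene and Shiohama, 1979]. Any two smooth positive probability densities on $\mathbb R^m$ are related by a $C^\infty$ diffeomorphism. Equivalently, each is a diffeomorphic image of the uniform distribution on $(0,1)^m$.

**Fact 2** [Brenier and Gangbo, 2003]. Every coupling of two uniform distributions on $(0,1)^m$ is a weak limit of couplings carried by graphs of smooth volume-preserving diffeomorphisms.

### A.1 Proof of Lemma 1

Absorb the scales $\sigma_j$ into $g$, and enlarge the intervention set to a set $\mathcal I$ of size $k$. Put

$$U=\big(z_j-\mu_{1,j}(\boldsymbol z_{<j})\big)_{j\notin\mathcal I},\qquad Y=(z_j)_{j\in\mathcal I}.$$

This map does not depend on $d$. It is a Borel bijection, since $\boldsymbol z$ can be recovered recursively. In every domain, $U$ is the noise of the non-intervened variables. The predecessors of an intervened variable are functions of $U$ and the earlier entries of $Y$, which gives (1). Composing $g$ with the inverse of this map leaves every $g\circ f_d$ unchanged, up to one common permutation of the noise. ∎

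### A.2 Proof of Lemma 2

**Step 1: smoothing.** Approximate the last $k$ mechanisms, boundedly and almost everywhere, by smooth functions. The bound $|\log q_d(z)|\le K(1+|z|^2)$ holds with one constant $K$ along the approximation. Since $Z$ has a density and a finite second moment, $\mathbb E\log q_D(Z)$ converges.

Next add a small independent Gaussian vector to $Z$. Its entropy stays finite and does not decrease, and $\mathbb E\log q_D(Z)$ changes arbitrarily little. We may therefore assume that the mechanisms are smooth and that $Z$ has a smooth positive density $\nu$.

**Step 2: choosing $g$.** Let $g$ be any diffeomorphism that pushes $\nu$ to $\bar P$. The model density of domain $d$ at $x=g(z)$ is $\bar p(x)q_d(z)/\nu(z)$. The gap therefore equals

$$I(D;X)-h(\nu)-\int\sum_d\pi(d\mid x)\log q_d(z)\,d\Pi(x,z),$$

where $\Pi$ is the coupling of $\bar P$ and $\nu$ carried by the graph of $g$.

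The integrand is continuous and bounded in absolute value by $K(1+|z|^2)$. Since the marginal $\nu$ is fixed, the integral is weakly continuous in the coupling. By Facts 1 and 2, we can choose diffeomorphisms for which $\Pi$ converges to the law of $(X,Z)$. The integral then converges to $\mathbb E\log q_D(Z)$. ∎

### A.3 Proof of Lemma 3

Fix a dataset and $\delta>0$. Choose a finite partition $(\Omega_s)$ of $\mathbb R^m$ into cells of positive measure such that the cell index $S$ satisfies $I(D;X)\le I(D;S)+\delta$. Consider the bounded polytope

$$\Big\{\beta\ge0:\ \sum_s\beta(s)P_d(\Omega_s)=1\ \text{ for all }d\in[N]\Big\}.$$

It contains the all-ones vector. Each vertex has at most $N$ nonzero entries, because there are $N$ equality constraints. Write $\mathbf 1=\sum_\ell a_\ell\beta_\ell$ as a convex combination of vertices, with all $a_\ell>0$.

Given $S=s$, draw $V=\ell$ with probability $a_\ell\beta_\ell(s)$. Then $P_d(V=\ell)=a_\ell$, so $V$ is independent of $D$. Given $V=\ell$, the index $S$ takes at most $N$ values, which we number by $J\in[N]$. Its conditional distributions $\beta_\ell(s)P_d(\Omega_s)$ have a common support. Moreover,

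$$I(D;S)=I(D;S,V)=I(D;J\mid V).$$

For each $\ell$, take a scheme of cost at most $r$ and rescale it to have unit noise variances. This leaves its cost unchanged. Split $\mathbb R$ into intervals of standard Gaussian measure $a_\ell$. Given $V=\ell$, draw a standard Gaussian $U\in\mathbb R^{m-k}$ conditioned on $U_1$ lying in the $\ell$-th interval. Independently draw $Y$ from $J$ by the $\ell$-th encoder.

Now $U$ is standard Gaussian in every domain, and it determines $V$. In (1), use the mechanisms of the scheme selected by $U_1$. For $Z=(U,Y)$, the contributions of $U$ to $-h(Z)$ and to $-\mathbb E\log q_D(Z)$ cancel. Thus (2) is at most the $a_\ell$-weighted average of the costs plus $2\delta$. Let $\delta\to0$. ∎

### A.4 Two expressions for the cost

Let $\nu_d$ be the law of $Y$ in domain $d$, and let $q(d\mid y)=q_d(y)/(N\bar q(y))$. Since $D$ and $Y$ are independent given $J$, expanding the logarithms gives

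$$\text{cost}=I(D;J\mid Y)+\frac1N\sum_d\mathrm{KL}(\nu_d\|q_d),\tag{3}$$

$$\text{cost}=\mathrm{KL}(\bar\nu\|\bar q)+\mathbb E\,\mathrm{KL}\big(\mathbb P(D\in\cdot\mid J)\,\big\|\,q(\cdot\mid Y)\big).\tag{4}$$

## B Auxiliary results and proofs of Section 5

### B.1 Lower bounds and proof of Theorem 4

The change of variables in Lemma 1 also applies when the intervened noise has a domain-specific joint density $\rho_d$ on $\mathbb R^k$. Let $\lambda$ be the product of the law of $U$ and Lebesgue measure on $\mathbb R^k$, pushed to the observation space. In this subsection, write

$$q_d=\frac{dQ_d}{d\lambda},\qquad h_\lambda(B)=-\int\log\frac{dB}{d\lambda}\,dB.$$

In latent coordinates, $q_d(u,y)=\rho_d(y-\mu_d(u,y))$. For fixed $u$, the map $y\mapsto y-\mu_d(u,y)$ preserves Lebesgue measure, by integrating one coordinate at a time. Hence $\int q_d^s\,d\lambda=\int\rho_d^s$ and $h_\lambda(Q_d)=h(\rho_d)$.

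Put $\kappa=k/2$ for Gaussian noise and $\kappa=k$ for log-concave noise. Let $\phi(x)=e^x-1-x$.

**Lemma 4** (Cost of an Entropy Mismatch). *If $\mathrm{KL}(B\|Q_d)<\infty$, then $h_\lambda(B)$ is finite and*

$$\mathrm{KL}(B\|Q_d)\ge\kappa\,\phi\!\Big(\frac{h_\lambda(B)-h(\rho_d)}{\kappa}\Big).$$

*Proof.* Write $h_0=h(\rho_d)$. For all $s>0$,

$$\log\int q_d^s\,d\lambda\le-\kappa\log s+(s-1)(\kappa-h_0).\tag{5}$$

For Gaussian noise, (5) is an equality. For a log-concave density $\rho$ on $\mathbb R^k$, the function $s\mapsto\log(s^k\int\rho^s)$ is concave [Fradelizi et al., 2016], and (5) is its tangent bound at $s=1$.

The density $q_d$ is bounded, and $\mathbb E_{Q_d}q_d^{-1/2}<\infty$. The Donsker–Varadhan inequality therefore shows that $M=-\mathbb E_B\log q_d$ is finite. So is $h_\lambda(B)=M-\mathrm{KL}(B\|Q_d)$.

The divergence from $B$ to the density proportional to $q_d^s$ is nonnegative. With $\Delta=h_\lambda(B)-h_0$, this and (5) give

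$$s(M-h_0)\ge\Delta+\kappa\log s-(s-1)\kappa.$$

Take $s=e^{-\Delta/\kappa}$ to get $M-h_0\ge\kappa(e^{\Delta/\kappa}-1)$, and subtract $\Delta$. ∎

For $d\in[n]$, let $B_d$ be the unit-covariance Gaussian with mean $(0,\dots,0,ad)$. Let $\bar B$ be their average and $I_a=\frac1n\sum_d\mathrm{KL}(B_d\|\bar B)$. The number $I_a$ does not depend on the model, and it tends to $\log n$ as $a\to\infty$. Whenever the entropies are finite,

$$h_\lambda(\bar B)=\frac1n\sum_dh_\lambda(B_d)+I_a.\tag{6}$$

Differentiation also gives $\min_x\{(1-\alpha)\phi(x)+\alpha\phi(x+t)\}=\psi_\alpha(t)$.

**Pooled domains.** Let $N\ge3$ and $n=\lceil N/2\rceil$. Take $P_d=B_d$ for $d\le n$ and $P_d=\bar B$ otherwise. The pooled fraction is $\alpha=1-n/N\in[1/3,1/2]$.

In $\mathcal A_k$, the entropy $h(\rho_d)$ does not depend on $d$. Lemma 4, convexity of $\phi$ and (6) bound any finite gap below by $\kappa[(1-\alpha)\phi(x)+\alpha\phi(x+I_a/\kappa)]$ for some $x$. Minimizing over $x$ and letting $a\to\infty$ yields

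$$R(N,k)\ge\frac k2\,\psi_\alpha\!\Big(\frac{2\log n}{k}\Big).\tag{7}$$

**Noisy labels.** Now take $n=N$, any $\alpha\in(0,1)$, and $P_d=(1-\alpha)B_d+\alpha\bar B$. The component indicator carries at most $\log2$ of information, so

$$\mathrm{KL}(P_d\|Q_d)\ge(1-\alpha)\,\mathrm{KL}(B_d\|Q_d)+\alpha\,\mathrm{KL}(\bar B\|Q_d)-\log2.$$

Apply Lemma 4 to both terms and average over $d$. By (6), the two average arguments of $\phi$ differ by $I_a/\kappa$, even when $h(\rho_d)$ varies with $d$. By convexity, the gap is at least $\kappa\psi_\alpha(I_a/\kappa)-\log2$.

Letting $a\to\infty$ and maximizing over $\alpha$ proves both lower bounds in Theorem 4. The inequalities $R^{\rm lc}\le R^{\rm var}\le R$ follow from inclusion of the model classes. The limits follow from these bounds and Theorem 1. ∎

### B.2 Upper bounds by random coding

Draw independent entries $\theta_j(i)$, for $i\in[N]$ and $j\in[k]$. Those in column $j$ share a symmetric law of variance $\gamma_j$. The encoder is $Y=\theta(J)+\xi$, with $\xi\sim\mathcal N(0,I_k)$.

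For a prior $w$ on $J$, let $\nu^w$ be the law of $Y$. Let $q^w$ be the additive model with scales $\sigma_j$ and mechanisms

$$\mu_j^w(Y_{<j})=\mathbb E^w[\theta_j(J)\mid Y_{<j}].$$

For a fixed code these mechanisms are bounded. Averaging over the code, define

$$A(w)=\mathbb E\,\mathrm{KL}(\nu^w\|q^w),\qquad H_j(w)=\mathbb E\,H^w(J\mid Y_{\le j}).$$

Take $q_d=q^{w^d}$ in (3), use $I(D;J\mid Y)\le H(J\mid Y)$, and choose a code no worse than average. Lemma 3 gives

$$R(N,k)\le\sup_wA(w)+\sup_wH_k(w).\tag{8}$$

Let $p(\cdot\mid i)$ be the density of $Y_{\le j}$ under codeword $i$, and let $p_*$ be its average over the code. Put

$$\imath_j=\log\frac{p(Y_{\le j}\mid J)}{p_*(Y_{\le j})},\qquad e_j=1-\mathbb E\,w(J\mid Y_{\le j}),\qquad v_j=\mathrm{Var}^w(\theta_j(J)\mid Y_{<j}).$$

Here $w(\cdot\mid Y_{\le j})$ is the posterior given the code and the outputs. The variable $\imath_j$ is independent of $J$ and is a sum of $j$ independent terms.

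**Lemma 5** (Random Code Estimates). *For every prior $w$,*

$$\mathbb Ev_j=\gamma_je_{j-1},\qquad e_j\le\mathbb E\frac1{1+w(J)e^{\imath_j}},\qquad e_j\le H_j(w)\le\mathbb E\log(1+Ne^{-\imath_j}).\tag{9}$$

*Proof.* The posterior $\omega$ after $j-1$ outputs is independent of column $j$. Hence $\mathbb Ev_j=\gamma_j(1-\mathbb E\sum_i\omega_i^2)=\gamma_je_{j-1}$.

Condition on $J$, its codeword and the outputs. Each other likelihood $p(Y_{\le j}\mid i)$ then has mean $p_*(Y_{\le j})$. Jensen's inequality, applied to the denominator in Bayes' formula, gives the second claim.

The bound $1-x\le-\log x$ gives $e_j\le H_j(w)$. Finally, conditional entropy is at most the log loss of the posterior computed under a uniform prior. That loss is

$$\mathbb E\log\Big(1+\sum_{i\ne J}\frac{p(Y_{\le j}\mid i)}{p(Y_{\le j}\mid J)}\Big).$$

Jensen's inequality under the same conditioning gives the last claim. ∎

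**Lemma 6** (Gaussian Code). *If $L\to\infty$ and $t=2L/k$ stays in a compact subset of $(0,\infty)$, then $R(N,k)\le\frac k2\psi(t)+O(L^{2/3})$.*

*Proof.* Use Gaussian entries of variance $\gamma=e^t-1$ and scales $\sigma_j^2=\sigma^2=\gamma/t$. For a fixed code, $h(Y)=\frac k2\log(2\pi e)+I(J;Y)$. The conditional mean squared error of $\mu^w_j$ as a prediction of $Y_j$ is $1+v_j$. Therefore

$$A(w)=\frac k2\big(\sigma^{-2}-1+\log\sigma^2\big)+\frac t2\sum_{j=0}^{k-1}e_j-H(w)+H_k(w).\tag{10}$$

The first term is exactly $\frac k2\psi(t)$.

Each increment of $\imath_j$ equals $\frac t2+\frac{Y_j^2}{2(1+\gamma)}-\frac{\xi_j^2}2$. It has mean $t/2$ and variance $\gamma/(1+\gamma)\le1$. Thus $\mathbb E\imath_k=L$, and (9) gives

$$H_k(w)\le\log2+\mathbb E|\imath_k-L|\le\log2+\sqrt k.$$

Set $b=L^{2/3}$ and condition on $J=i$. If $jt/2\ge\log(1/w(i))+2b$, Chebyshev's inequality gives

$$\mathbb E\big(1+w(i)e^{\imath_j}\big)^{-1}\le k/b^2+e^{-b}.$$

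Bound the terms with smaller $j$ by one, and average over $i$. This gives

$$\frac t2\sum_{j=0}^{k-1}e_j\le H(w)+2b+\frac t2+L\Big(\frac k{b^2}+e^{-b}\Big)=H(w)+O(L^{2/3}).$$

Substituting into (10) and (8) completes the proof. ∎

For large $k$ the error terms must shrink with $k$, so we switch to a binary code.

**Lemma 7** (One Binary Step). *Let $0<\gamma\le1$, and let $\theta\in\{\pm\sqrt\gamma\}$ have variance $v$. Let $\nu$ be the law of $\theta+\xi$, with $\xi\sim\mathcal N(0,1)$ independent of $\theta$. Then*

$$\mathrm{KL}\big(\nu\,\|\,\mathcal N(\mathbb E\theta,1)\big)\le C\gamma v,\qquad \mathrm{KL}\big(\nu\,\|\,\mathcal N(\mathbb E\theta,1+\gamma/2)\big)\le\frac{\gamma^2}{16}+C\gamma^3.$$

*Proof.* Center $\theta$, so that $|\theta|\le2\sqrt\gamma$ and $v\le\gamma$. The density of $\nu$ relative to $\mathcal N(0,1)$ is $r(y)=\mathbb Ee^{\theta y-\theta^2/2}$. For an independent copy $\theta'$,

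$$\mathbb E(r(\xi)-1)^2=\mathbb Ee^{\theta\theta'}-1=v^2/2+O(\gamma v^2).$$

The first claim follows because KL divergence is at most $\chi^2$ divergence.

Taylor expansion in $\theta$ gives $|r(y)-1|\le C\gamma(1+y^2)e^{2|y|}$. The inequality $x\log x\le(x-1)+\frac12(x-1)^2+|x-1|^3$, valid for $x\ge0$, now gives

$$\mathrm{KL}(\nu\|\mathcal N(0,1))\le v^2/4+O(\gamma^3).$$

Changing the reference variance to $1+b$, with $b=\gamma/2$, adds

$$\frac12\log(1+b)-\frac{(1+v)b}{2(1+b)}=\frac{b^2}4-\frac{vb}2+O(\gamma^3).$$

The total is at most $(v-b)^2/4+O(\gamma^3)$, and $|v-b|\le\gamma/2$. ∎

**Lemma 8** (Binary Code). *For $0<\delta\le1/4$ and $k\ge C_\delta L$,*

$$R(N,k)\le\frac{L^2}{4k}\cdot\frac{1+CL/k}{(1-\delta)(1-2\delta)^2}+\frac{C_\delta}{k}.$$

*Proof.* Use entries $\pm\sqrt{\gamma_j}$ with equal probabilities. For a column of variance $\gamma$, the increment $\Delta\imath$ satisfies

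$$\mathbb Ee^{-\delta\Delta\imath}=\mathbb E\Big(\frac{1+e^{-2\gamma-2\sqrt\gamma\xi}}2\Big)^{\delta}=1-\frac{\delta(1-\delta)}2\gamma+O(\gamma^{3/2}).$$

Let $\beta=\delta(1-2\delta)/2$. There is $\gamma_*\in(0,1]$, depending only on $\delta$, such that this expectation is at most $e^{-\beta\gamma}$ for $\gamma\le\gamma_*$. Put $T=\delta L/\beta=2L/(1-2\delta)$. If all $\gamma_j\le\gamma_*$, then (9) and $\log(1+x)\le x^\delta/\delta$ give

$$e_j\le H_j(w)\le\delta^{-1}\exp\big(-\beta(\gamma_1+\dots+\gamma_j-T)\big).\tag{11}$$

Split the columns into $k_1=k-n$ main steps and $n=\lfloor\delta k\rfloor$ final steps.

**Main steps.** Set $\gamma_j=T/k_1$ and $\sigma_j^2=1+\gamma_j/2$. We have $\gamma_j\le\gamma_*$ when $C_\delta$ is large enough. By the chain rule and Lemma 7, these steps contribute at most $T^2/(16k_1)+CT^3/k_1^2$ to $A(w)$. This is bounded by the first term in the statement.

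**Final steps.** Let $b=2/(\beta\gamma_*)\ge1$. For $i\in[n]$, set $\sigma_{k_1+i}=1$ and

$$\gamma_{k_1+i}=\frac2\beta\log\frac{b+n-i+1}{b+n-i}\le\frac{2}{\beta(b+n-i)}\le\gamma_*.$$

After $i$ final steps, the right side of (11) is $\delta^{-1}(b+n-i)^2/(b+n)^2$. By Lemmas 5 and 7, final step $i$ contributes at most

$$C\gamma_{k_1+i}^2\,e_{k_1+i-1}\le\frac{C_\delta}{(b+n)^2}$$

to $A(w)$. The same bound holds for $H_k(w)$. Since $b+n\ge\delta k$, these terms sum to at most $C_\delta/k$. Apply (8). ∎

### B.3 Proof of Theorem 1

By Fact 1, a smooth model with no interventions can generate $\bar P$ in every domain. Its gap is $I(D;X)$, so $R(N,k)\le L$. Together with Lemma 8 at $\delta=1/4$, this gives $R(N,k)\le C\min\{L,L^2/k\}$.

For $\alpha\in[1/3,1/2]$, the function $\psi_\alpha$ is convex, has $\psi_\alpha(0)=\psi_\alpha'(0)=0$, and has $\psi_\alpha''\ge c$ on $[0,1]$. Hence $\psi_\alpha(t)\ge c\min\{t,t^2\}$. Since $\log\lceil N/2\rceil\ge L/2$ for $N\ge3$, inequality (7) gives the matching lower bound.

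For the uniform asymptotics, take any sequence $(N,k,m)$ with $N\to\infty$. Pass to a subsequence on which $t=2L/k$ converges in $[0,\infty]$.

1. If $t\to\infty$, then $\frac k2\psi(t)\sim L$. Use $R\le L$ and the noisy-label bound of Appendix B.1.
2. If the limit is positive and finite, then $\frac k2\psi(t)$ has order $L$. Use Lemma 6 and the noisy-label bound.
3. If $t\to0$, then $\frac k2\psi(t)\sim L^2/(4k)$. Inequality (7) matches this, because $\alpha\to1/2$ and $\psi_\alpha(t)=\alpha(1-\alpha)t^2/2+O(t^3)$. Lemma 8 matches it on letting $\delta\to0$ after $N\to\infty$.

Every upper bound used smooth models. ∎

### B.4 Proof of Theorem 3

Write $\mathrm{kl}$ for the divergence between Bernoulli distributions.

**Upper bound.** We construct schemes for Lemma 3. If $w^1=w^2$, an independent Gaussian $Y$ has cost zero. Otherwise $\mathbb P(D=2\mid J)$ takes two values $0<a<1/2<b<1$.

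Let $\Lambda_\tau$ be Brownian motion started at zero, with drift $\pm1/2$ chosen by an auxiliary fair coin. The posterior probability of positive drift is $\pi_\tau=(1+e^{-\Lambda_\tau})^{-1}$. In the filtration of $\Lambda$, it is a martingale with diffusion coefficient $\pi_\tau(1-\pi_\tau)$. Let $\tau_*$ be its exit time from $(a,b)$. The variable $\pi_{\tau_*}$ has the law of $\mathbb P(D=2\mid J)$, so we identify $J$ with the side of exit.

We choose step sizes in the manner of the walk on spheres [Muller, 1956]. Let $r(\Lambda)$ be the minimum of $1$ and the distance from $\Lambda$ to the complement of $(\operatorname{logit}a,\operatorname{logit}b)$. Starting from $\tau_0=0$, set

$$r_j=r(\Lambda_{\tau_{j-1}}),\qquad\theta_j=r_jk^{-1/4},\qquad\tau_j=\tau_{j-1}+\theta_j^2,\qquad Y_j=\frac{\Lambda_{\tau_j}-\Lambda_{\tau_{j-1}}}{\theta_j}.$$

If $\theta_j=0$, let $Y_j$ be a fresh standard Gaussian. Given the coin, $Y$ follows an additive model with bounded mechanisms $\pm\theta_j/2$. Call these models $q_1$ and $q_2$, with $q_2$ for the positive sign. Use the conditional law of $Y$ given $J$ as the encoder. Then $\bar\nu=\bar q$ and $q(2\mid Y)=\pi_{\tau_k}$. By (4), the cost is $\mathbb E\,\mathrm{kl}(\pi_{\tau_*}\|\pi_{\tau_k})$.

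Let $G$ be the event that, during every step $j$, the process $\Lambda$ stays at distance less than $r_j$ from its value at the start of the step. On $G$ we have $\tau_k<\tau_*$. The drift contributes at most $r_j/2$ per step, so the Brownian maximal inequality gives $\mathbb P(G^c)\le2ke^{-\sqrt k/8}$. The divergence is at most $\log2+|\Lambda_{\tau_k}|$, which has $L^2$ norm $O(k)$. By Cauchy–Schwarz, $G^c$ contributes at most $Ce^{-c\sqrt k}$ to the cost.

For the event $G$, put $\Phi(\pi)=\sqrt{(\pi-a)(b-\pi)}$. By Itô's formula, $\Phi(\pi_\tau)\exp\int_0^\tau K$ is a nonnegative local martingale before $\tau_*$, where

$$K=\frac18\Big[\pi(1-\pi)\Big(\frac1{\pi-a}+\frac1{b-\pi}\Big)\Big]^2\ge\frac{1}{8e^2r(\Lambda)^2}.$$

To check this inequality, note that the bracket is always at least $1$. If $r<1$, the mean value theorem bounds one of $\pi-a$ and $b-\pi$ by $e\,r\,\pi(1-\pi)$.

On $G$ we have $r(\Lambda)\le2r_j$ throughout step $j$, so $\int_0^{\tau_k}K\ge c\sqrt k$. Localization and Fatou's lemma give $\mathbb E[\Phi(\pi_{\tau_k});G]\le e^{-c\sqrt k}$.

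Condition on the path up to $\tau_k$, on the event $G$, and write $\pi=\pi_{\tau_k}$. Then $\pi_{\tau_*}$ has mean $\pi$ and variance $\Phi(\pi)^2$. The conditional expected divergence is at most the expected $\chi^2$ divergence, and also at most the binary entropy of $\pi$. It is therefore at most

$$\min\Big\{\frac{\Phi^2}{\pi(1-\pi)},\ 2\sqrt{\pi(1-\pi)}\Big\}\le(2\Phi)^{2/3}.$$

By Jensen's inequality, $G$ also contributes at most $Ce^{-c\sqrt k}$.

**Lower bound.** Take any model (1), with $\mathbb Q$ the joint law of its label and observation. Let $\pi_j=\mathbb Q(D=2\mid U,Y_{\le j})$, a martingale with $\pi_0=1/2$. Given the past and $D$, its logit increment has law $\mathcal N(\pm\theta^2/2,\theta^2)$, where $\theta=|\mu_{2,j}-\mu_{1,j}|$ and the sign is positive for $D=2$. Given the past, the step carries at most $\theta^2/8$ of information about $D$. By Pinsker's inequality, the conditional variance of $\pi_j$ is at most $\theta^2/16$.

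Let $M=2/\mathbb P(\xi\ge3k^{1/4})=e^{O(\sqrt k)}$ for a standard Gaussian $\xi$, and define

$$\Psi(\pi)=\max\big\{(\pi-\tfrac14)(\tfrac34-\pi),\ M\operatorname{dist}(\pi,[\tfrac14,\tfrac34])\big\}.$$

We claim that

$$\mathbb E[\Psi(\pi_j)\mid U,Y_{<j}]\ge\Big(1-\frac1{2\sqrt k}\Big)\Psi(\pi_{j-1}).\tag{12}$$

If $\pi_{j-1}\notin(1/4,3/4)$, this follows from convexity of the distance. Otherwise put $x=\Psi(\pi_{j-1})\le1/16$ and consider two cases.

- If $\theta^2\le8x/\sqrt k$, the quadratic term has expectation at least $x-\theta^2/16$, which gives (12).
- If $\theta^2>8x/\sqrt k$, assume by symmetry that $\pi_{j-1}\ge1/2$. The point $3/4+x$ is then within $5x$ of $\pi_{j-1}$, and within $33x$ in logit distance. Also $33x/\theta\le3k^{1/4}$. Since $D=2$ has conditional probability at least $1/2$, we get $\pi_j\ge3/4+x$ with probability at least $1/M$. The expectation in (12) is then at least $x$.

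Iterating (12) gives $\mathbb E\Psi(\pi_k)\ge e^{-\sqrt k}/16$. Since $\Psi\le M\operatorname{dist}(\cdot,\{1/4,3/4\})$,

$$F(\mathbb Q):=\mathbb E\operatorname{dist}\big(\pi_k,\{\tfrac14,\tfrac34\}\big)\ge\frac{e^{-\sqrt k}}{16M}.$$

In terms of the domain densities relative to any dominating measure,

$$F(\mathbb Q)=\frac12\int\min_{s\in\{1/4,3/4\}}|(1-s)q_2-sq_1|.$$

So $F$ is $1$-Lipschitz in the $L^1$ distance between joint laws.

Take the dataset $P_1=\frac34B_1+\frac14B_2$ and $P_2=\frac14B_1+\frac34B_2$, with joint law $\mathbb P$. As the Gaussians separate, $F(\mathbb P)\to0$. Pinsker's inequality bounds the gap of every model below by $\frac12(F(\mathbb Q)-F(\mathbb P))^2$. Hence $R(2,k)\ge e^{-C\sqrt k}$. ∎

### B.5 Proof of Theorem 5

In the form (1), $\log\pi(D\mid X)$ equals $-\frac12\sum_{j\le k}\epsilon_j^2$ plus a function of $X$. By the law of total variance,

$$\mathcal V(P)\le\mathrm{Var}\Big(\frac12\sum_{j\le k}\epsilon_j^2\Big)=\frac k2.$$

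For sharpness, first take $k=1$ and let the constants $\mu_d$ run over $\{1/n,2/n,\dots,n\}$. With probability tending to one, $Y\in[\sqrt n,n-\sqrt n]$. Given such a value $y$, the noise has weights proportional to $e^{-\epsilon^2/2}$ on the grid $\{y-\mu_d\}$. Riemann sums show that the conditional variance of $\epsilon^2/2$ tends to $1/2$, uniformly in these $y$.

For general $k$, use the product of $k$ such grids. The posterior factorizes, so the conditional variances add and $\mathcal V(P)\to k/2$. ∎

## C Limitations

The results concern population likelihoods and worst-case datasets; a particular dataset can be easier to fit. The constructed observation functions are smooth, but we do not bound their derivatives or claim that training finds them. The lower bounds do not cover noise scales that depend on the parents, and Theorem 5 requires noise variances shared across domains. We have not determined the leading constant for fixed $N\ge3$, or the constant in the exponent for $N=2$.
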